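# The number of measurements needed to remove a finite-time control transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trapped colloid steered at minimum work towards a symmetric obstacle breaks the mirror symmetry once the protocol is long enough. We determine how many position measurements are needed to remove this transition. We consider one-dimensional overdamped motion in a harmonic trap of fixed stiffness, any smooth even penalty obeying mild growth conditions, and error-free measurements at times chosen in advance. In the weak-noise limit, the least number of measurements for which optimal feedback keeps the symmetry is $[\Delta/w_*+o(1)]/k_BT$. Here $\Delta$ is the work that symmetry breaking saves without noise, and $w_*$ is a universal constant with $3.30<w_*<3.55$. The lower bound covers all schedules, however irregular. We also obtain the minimum mean work under unrestricted feedback, where the mapping to free relaxation becomes exact at finite temperature.

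*Introduction.*—The energy needed to move a small system in a given time depends on what the controller knows. Without measurements, the best protocol is a fixed function of time [1]. With measurements, the controller can react to thermal fluctuations and extract work from them [2]. Recent studies optimize such feedback with costly measurements [3], partial observation [4] and active noise [5]. They concern transport and work extraction without a nonconvex penalty.

Meibohm, Monter, Loos and Bechinger showed that such a penalty on the final position produces a sharp transition in control without feedback [6]. Beyond a critical duration, the optimal protocol breaks the symmetry of the obstacle and the optimal cost acquires a kink. At weak noise, this kink maps onto a dynamical phase transition in relaxation [6,7]. Their companion paper extends these findings to general quadratic costs, again without feedback [8]. Under continuous observation, by contrast, Kappen's theory of symmetry breaking in control [9] gives a smooth cost at every positive noise level. The kink must therefore disappear somewhere between no observation and continuous observation.

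Here we find where this happens, for exact measurements at prescheduled times. At weak noise, the controller needs one measurement for every $w_*k_BT$ that symmetry breaking would save. The constant $w_*$ is independent of the obstacle, the trap and the duration. The main difficulty is to show that no irregular schedule does better than a locally even one. Proofs are given in the Supplemental Material.

*Control problem.*—As in Ref. [6], the particle obeys

$$\gamma\dot x=f+\sqrt{2\gamma k_BT}\,\zeta(t),\qquad f=\kappa(\lambda-x),\tag{1}$$

where $\zeta$ is unit white noise. It starts in equilibrium in the trap $U=\kappa(x-\lambda)^2/2$. The cost $W$ is the work done by moving the trap during $[0,t_f]$, plus a penalty $V(x_f)$ on the final position. The cost of running the detector is not included. We write $\tau_p=\gamma/\kappa$ and $D=k_BT/\gamma$, and $Z$ denotes a standard normal variable.

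Throughout, $V\ge0$ is even and twice continuously differentiable, $V''$ grows at most polynomially, and $V''\le A(1+V)$ for some constant $A>0$. Every nonnegative even polynomial qualifies, including the double well of Ref. [6].

Without noise, the optimal cost from position $x$ with remaining time $r$ is [6]

$$\mathscr W_r(x)=\min_y\left[\frac{\gamma(y-x)^2}{r}+V(y)\right],\qquad \mathscr W_0=V.\tag{2}$$

Let $y_*(r)$ be the largest minimizer at $x=0$. The corresponding protocol has speed $v(r)=y_*(r)/r$ and dissipates the power $\Pi(r)=\gamma v(r)^2$. Breaking the symmetry saves the work

$$\Delta=V(0)-\mathscr W_{t_f}(0)=\int_0^{t_f}\Pi(r)\,dr.\tag{3}$$

*Minimum work under feedback.*—We first ask how far any feedback can lower the cost. A protocol is admissible if it is nonanticipating and of finite variation, and if $\sup_t|\lambda|$ has finite moments of all orders. Define

$$\mathscr F_r(x)=-4k_BT\ln\left\langle e^{-V(x+\sqrt{2Dr}\,Z)/4k_BT}\right\rangle.\tag{4}$$

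**Theorem 1.** *At every $T>0$, the infimum over admissible feedback protocols is*

$$\inf\langle W\rangle=\langle\mathscr F_{t_f}(x_0)\rangle-k_BT\left(\frac12+\frac{t_f}{\tau_p}\right).\tag{5}$$

This follows by combining an identity for the work with the known logarithmic transformation of stochastic control [9,10]. If $e^{-V/4k_BT}$ is integrable, then $e^{-\mathscr F_{t_f}/4k_BT}$ is proportional to the density in the relaxation experiment of Ref. [6], taken at temperature $4T$ and time $t_f/4$. The mapping between control and relaxation is thus exact under ideal feedback. Since $\mathscr F_{t_f}$ is smooth, the kink is absent.

*Finite-time transition under sampled feedback.*—Now let the controller read the exact position only at times $0=t_0<\dots<t_{n-1}<t_n=t_f$, with no reading at $t_n$. We call these $n$ readings snapshots. Their times are fixed in advance and form the schedule. Put

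$$\delta_k=t_{k+1}-t_k,\qquad r_k=t_f-t_k,\qquad \sigma_k^2=\frac{k_BT}{\kappa}\left(1-e^{-2\delta_k/\tau_p}\right).$$

Up to a constant, the optimal remaining cost after reading $x$ at time $t_k$ is $h_k(x)$, where $h_n=V$ and

$$h_k(x)=\min_y\left[\frac{\gamma(y-x)^2}{\delta_k}+g_k(y)\right],\qquad g_k(y)=\langle h_{k+1}(y+\sigma_kZ)\rangle.\tag{6}$$

The minimizer is the mean position at which the controller aims for time $t_{k+1}$. For $n=1$, this is the problem of Ref. [6] with noise-averaged penalty $g_0$.

A schedule *preserves the symmetry* if, for every $k$, the only minimizer at $x=0$ is $y=0$. Equivalently, no $h_k$ has a kink at the origin. Let $N(T)$ be the least number of snapshots in such a schedule.

**Theorem 2.** *There is a universal constant $w_*$, with $3.30<w_*<3.55$, such that for all fixed $\gamma,\kappa,t_f$ and every penalty $V$ as above,*

$$\lim_{T\to0}k_BT\,N(T)=\frac{\Delta}{w_*}.\tag{7}$$

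*Moreover, for each $T_0$ there is a constant $C$ such that*

$$N(T)\ge\frac{\Delta}{4k_BT}-C\qquad\text{for all }T\le T_0.\tag{8}$$

The theorem applies whether the noise-free transition is continuous or discontinuous, and for any number of wells. If $\Delta>0$, no fixed number of snapshots removes the transition at weak noise.

*Origin of the constant.*—Equation (6) alternates diffusion, which rounds a kink, with minimization, which sharpens it. In numerical analysis this is the viscous splitting of Burgers' equation, which is known to distort shock layers [11]. Near the origin and for even spacing, the two steps balance in a stationary profile. This profile depends only on the work $\Pi\delta/k_BT$ dissipated per interval, and $w_*$ is the value at which it becomes marginally stable. Spacing the snapshots slightly closer than $w_*k_BT/\Pi(r)$ therefore preserves the symmetry. Integrating this rate with Eq. (3) gives the upper bound in Eq. (7).

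The lower bound needs a further idea. A burst of snapshots can round the cost more strongly and so permit a longer blind interval, and it is not obvious that this never pays. We construct a nonnegative functional that measures the rounding in excess of the marginal profile. A short interval increases it by at most a fixed multiple of the time given up. A long interval that keeps the symmetry decreases it by at least the same multiple of the time gained. The mean interval therefore cannot exceed the marginal one.

*Consequences for experiments.*—For $V=\frac{V_0}{4}(x^2/x_m^2-1)^2$, the noise-free critical time is $t_c=2\gamma x_m^2/V_0$. For $t_f>t_c$, Eq. (7) becomes

$$N\sim\frac{V_0}{4w_*k_BT}\left(1-\frac{t_c}{t_f}\right)^2.$$

The power $\Pi$ peaks at $r=3t_c/2$, where it equals $2V_0/(27t_c)$. For a camera with a fixed frame interval and $t_f>3t_c/2$, the critical interval is therefore $\delta_*\sim\frac{27}{2}w_*t_ck_BT/V_0$ (Sec. V).

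The values $V_0=151\,k_BT$ and $t_c=0.36$ s of Ref. [6] give $\delta_*\approx0.11$ s, far longer than the 4 ms frame interval used there. This is only a leading-order estimate, because $\delta_*$ is not small compared with $\tau_p$ in that experiment.

*Conclusion.*—At weak noise, removing the finite-time control transition takes one snapshot per $w_*k_BT$ of saved work, and no choice of schedule lowers this rate. We have characterized $w_*$ and bounded it, but have no closed form. Noisy readings, measurement times that adapt to earlier readings, and higher dimensions are not covered.

---

# Supplemental Material

We write $\varepsilon=k_BT\le k_BT_0$ and $z_+=\max(z,0)$. Constants $C$ do not depend on $\varepsilon$, the schedule or $k$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

## I. Derivation of the minimum work

We apply Itô's formula to $U(x,\lambda)$, counting the energy change at a jump of $\lambda$ as work. With $\langle U_0\rangle=\varepsilon/2$, this gives

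$$\langle W\rangle=\left\langle\int_0^{t_f}\frac{f^2}{\gamma}dt+V(x_f)\right\rangle+\langle U_f\rangle-\frac\varepsilon2-\frac{\varepsilon t_f}{\tau_p}.\tag{S1}$$

The function (4) solves $\partial_r\mathscr F=D\mathscr F''-\mathscr F'^2/4\gamma$. Itô's formula for $\mathscr F_{t_f-t}(x(t))$ then gives, conditionally on $x_0$,

$$\left\langle\int_0^{t_f}\frac{f^2}{\gamma}dt+V(x_f)\right\rangle=\mathscr F_{t_f}(x_0)+\frac1\gamma\left\langle\int_0^{t_f}\left(f+\tfrac12\mathscr F'\right)^2dt\right\rangle.\tag{S2}$$

To justify the averages, consider free diffusion from $x$, reweighted by $e^{-V(x_f)/4\varepsilon}$. Its density relative to free diffusion is at most $e^{\mathscr F/4\varepsilon}$, and $\mathscr F$ grows polynomially by Jensen's inequality. Gaussian tail bounds then show that all moments of the supremum of the reweighted path grow polynomially in $x$. So does $\mathscr F'$, which is the reweighted mean of $V'(x_f)$.

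Since $U_f\ge0$, Eqs. (S1) and (S2) give the lower bound in Theorem 1.

For the converse, let $x^*$ be the process driven by $f^*=-\mathscr F'/2$. This is the reweighted diffusion just described. Put $\lambda^*=x^*+f^*/\kappa$. A controller observing $x$ continuously can reconstruct the noise, and hence $\lambda^*$. Let it apply $\lambda^*$ frozen on a fine time grid and finish with $\lambda_f=x_f$. Since Eq. (1) is linear, the position and force converge to $x^*$ and $f^*$ in every moment as the grid is refined. This proves Theorem 1. ∎

Now consider snapshots. Given the readings up to $t_k$, the position on $[t_k,t_{k+1}]$ is Gaussian. Its mean obeys $\gamma\dot{\bar x}=\kappa(\lambda-\bar x)$. Its variance $\sigma^2(t)\le\varepsilon/\kappa$ is independent of the protocol and ends at $\sigma_k^2\le2D\delta_k$. Hence

$$\langle f^2\rangle=\gamma^2\dot{\bar x}^2+\kappa^2\sigma^2(t).$$

For a given endpoint, constant speed is optimal. The term $\langle U_f\rangle$ is minimized by $\lambda_f=\bar x(t_f)$ and is then a constant. Backward induction in Eq. (S1) gives Eq. (6). Applying Eq. (S2) to the optimal snapshot protocol from time $t_k$ also gives

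$$h_k\ge\mathscr F_{r_k}-\varepsilon t_f/\tau_p.\tag{S3}$$

## II. Bounds on the sampled cost

The function $y_*(r)$ is nondecreasing and upper semicontinuous, and it vanishes for small $r$. Thus $\Pi$ is bounded and upper semicontinuous on $[0,t_f]$, with $\Pi(0)=0$. The function $\mathscr W_r(0)$ is concave in $1/r$. Wherever it is differentiable in $1/r$, its derivative equals $\gamma y^2$ for every minimizer $y$. This proves Eq. (3).

Call $r$ *regular* if the minimizers in Eq. (2) at $x=0$ are exactly $\pm y_*\ne0$, and $2\gamma/r+V''(y_*)>0$. Regular times form an open set, on which $\Pi$ is continuous and positive.

Almost every $r$ with $\Pi(r)>0$ is regular. Indeed, differentiability fixes $y^2$. A degenerate minimizer makes $-2\gamma/r$ a critical value of the $C^1$ function $V'(y)/y$ on $y>0$, and these values have measure zero by Sard's theorem.

**Lemma 1.** *The following hold uniformly over schedules and $k$.*

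(a) *$h_k\ge0$, $\;h_k+|h_k'|\le C(1+|x|)^p$ for some $p$, and $h_k''\le A(1+h_k)$ as distributions. The same bounds hold for $g_k$.*

(b) *For bounded $x$, $\;\mathscr W_{r_k}-o(1)\le h_k\le\mathscr W_{r_k}+C\varepsilon$ as $\varepsilon\to0$.*

(c) *If $r_*$ is regular, then $h_k(x)\ge\mathscr W_{r_k}(x)-C\varepsilon$ for $(x,r_k)$ in a fixed neighborhood of $(0,r_*)$.*

*Proof.* Using the same velocity in all remaining intervals gives, for any $y$,

$$h_k(x)\le\gamma(y-x)^2/r_k+\langle V(y+SZ)\rangle,\qquad S^2=\sum_{j\ge k}\sigma_j^2\le2Dt_f.$$

This proves the polynomial bound on $h_k$ and the upper bound in (b).

The inequality $h''\le A(1+h)$ survives Gaussian averaging. If $y$ is a minimizer at $x$, then the function

$$x'\mapsto\gamma(y-x)^2/\delta_k+g_k(y+x'-x)$$

touches $h_k$ from above at $x$. Its second derivative there is at most $A(1+g_k(y))\le A(1+h_k(x))$. So the inequality passes to $h_k$. Together with $h_k(x\pm1)\ge0$, it bounds $|h_k'(x)|$.

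For the lower bounds we use Eq. (S3) and

$$e^{-\mathscr F_r(x)/4\varepsilon}=\int\frac{dy}{\sqrt{4\pi Dr}}\;e^{-[\gamma(y-x)^2/r+V(y)]/4\varepsilon}.$$

For $0<\theta<1$, the bracket is at least $\mathscr W_{r/(1-\theta)}(x)+\theta\gamma(y-x)^2/r$. Hence $\mathscr F_r\ge\mathscr W_{r/(1-\theta)}+2\varepsilon\ln\theta$. Continuity of $\mathscr W$ gives (b).

Near $(0,r_*)$ with $r_*$ regular, the bracket has two nondegenerate local minimizers $y_\pm$ close to $\pm y_*$. It is at least $\mathscr W_r(x)+C^{-1}\min_\pm(y-y_\pm)^2$ for all $y$. Gaussian integration gives (c). ∎

*Proof of Eq. (8).* If the schedule preserves the symmetry, then $h_k(0)=g_k(0)$ and $g_k''(0)\ge-2\gamma/\delta_k$. Put $H(z)=h_{k+1}(\sigma_kz)$. Taylor's formula gives

$$\langle H(Z)\rangle-H(0)=\int\left[\varphi(z)-|z|\bar\Phi(|z|)\right]H''(dz).$$

The first term integrates to $\sigma_k^2g_k''(0)\ge-4\varepsilon$. For the second we use Lemma 1(a) and $|z|\bar\Phi(|z|)\le\varphi(z)$. This yields

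$$h_{k+1}(0)-h_k(0)\le4\varepsilon+A\sigma_k^2(1+g_k(0))\le4\varepsilon+C\varepsilon\delta_k.\tag{S4}$$

Summing over $k$ and using Lemma 1(b) gives $\Delta\le4n\varepsilon+C\varepsilon$. ∎

## III. The marginal profile

We construct the stationary profile by monotonicity, in the spirit of Jennings' discrete shocks [12]. We use quantile coordinates, as in the theory of sticky particles [13].

For a symmetric random variable $X$ independent of $Z$, let $\chi$ and $\psi$ be the distribution functions of $|X|$ and $|X+Z|$. Let $q(u)$ and $y(u)$, for $0<u<1$, be their quantile functions. Then $\psi=K\chi$, where $K$ acts on $(0,\infty)$ with the symmetric kernel

$$K(x,z)=\varphi(x-z)-\varphi(x+z)=2\varphi(x)e^{-z^2/2}\sinh(xz).$$

We will use

$$\psi'(0)=2\int_0^\infty x\varphi(x)\chi(x)\,dx,\qquad \psi(z)\ge\psi'(0)J(z),\quad J(z)=\int_0^ze^{-t^2/2}dt.\tag{S5}$$

The inequality follows from $\psi'(z)=2\varphi(z)\langle e^{-X^2/2}\cosh(Xz)\rangle$.

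If $\chi$ is concave, then $X$ is a mixture of centered uniform variables, and so $\psi$ is concave too. Then $y$ is convex with $y(0)=0$. For $b>0$, the rule

$$\mathcal T_b:\quad q(u)\mapsto\big(y(u)-bu\big)_+$$

therefore maps concave distribution functions to concave distribution functions. The new quantile function increases with $q$ and decreases with $b$.

**Lemma 2.** *The iterates of $\mathcal T_b$ from $q=0$ increase to a fixed point $q_b$, which satisfies $\chi_b(x)\ge\tanh(bx)$. The function $m(b)=b\psi_b'(0)$ is continuous and strictly increasing. It equals $1$ at a point $a$ with $1.285<a<1.332$.*

We define $w_*=2a^2$, so that $3.30<w_*<3.55$.

*Proof. Existence.* Take $\chi(x)=\tanh(bx)$ and $u=\chi(x)$. Shifting the Gaussian variable gives

$$u=\tfrac{1+u}2\,\psi(x+b)+\tfrac{1-u}2\,\psi(x-b),$$

with $\psi$ extended as an odd function. We claim that the right side is at most $\psi(x+bu)$. For $x\ge b$ this is concavity. For $x<b$, put $c=\psi(x+b)/(x+b)$. Concavity gives $\psi(x-b)\le c(x-b)$, so the right side is at most $c(x+bu)\le\psi(x+bu)$.

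Thus $\mathcal T_b$ does not increase the quantile function $b^{-1}\operatorname{artanh}u$. The iterates from zero stay below this function and increase to a fixed point.

*Continuity and monotonicity.* Two fixed points with finite mean satisfy

$$\|\chi-\tilde\chi\|_1=\|q-\tilde q\|_1\le\|y-\tilde y\|_1=\|\psi-\tilde\psi\|_1\le\int_0^\infty|\chi-\tilde\chi|\,(2\Phi-1)\,dx,$$

so they coincide. Uniqueness and the uniform tail bound give continuity in $b$. Since $\chi_b$ increases with $b$, Eq. (S5) shows that $m$ is strictly increasing.

*Lower bound on $a$.* We have $\chi_b(x)\le\psi_b(x+b)\le2\Phi(x+b)-1$. Inserting this in Eq. (S5) gives

$$m(b)\le b\left[\sqrt{2/\pi}\,\big(1-2\bar\Phi(b)\big)+\tfrac{2}{\sqrt\pi}e^{-b^2/4}\bar\Phi(b/\sqrt2)\right].$$

At $b=1.285$, the right side is below $0.997$.

*Upper bound on $a$.* Suppose $m(b)\le1$. Convexity gives $y_b\ge bu$, so $y_b=q_b+bu$. Since $\int y_b^2=\int q_b^2+1$, we obtain

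$$2\int_0^1uq_b\,du=\frac1b-\frac b3,\qquad 2\int_0^1uy_b\,du=\frac1b+\frac b3.\tag{S6}$$

The second quantity equals $\langle|Y-Y'|\rangle$ for independent copies of $Y=X+Z$. It can therefore be written as $2/\sqrt\pi+\langle\Gamma(X-X')\rangle$, where

$$\Gamma(z)=\langle|z+\sqrt2Z|\rangle-2/\sqrt\pi.$$

Because $\Gamma'(z)=\operatorname{erf}(z/2)$, the function $\Gamma$ is concave in $z^2$ and vanishes at zero. Subadditivity and concavity give

$$\Gamma(x+x')+\Gamma(x-x')\ge\Gamma\big(\sqrt{2x^2+2x'^2}\big)\ge\tfrac12\left[\Gamma(2x)+\Gamma(2x')\right].$$

Also $\Gamma(2x)\ge\frac4{\sqrt\pi}(1-e^{-x^2/2})$. To see this, compare derivatives and use Jensen's inequality $\int_0^xe^{-t^2}dt\ge xe^{-x^2/3}$. Since $X'$ is symmetric, it follows that

$$\frac1b+\frac b3\ge\frac4{\sqrt\pi}-\frac2{\sqrt\pi}\langle e^{-X^2/2}\rangle=\frac4{\sqrt\pi}-\sqrt2\,\psi_b'(0)\ge\frac4{\sqrt\pi}-\frac{\sqrt2}b.$$

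This fails at $b=1.332$, where $(1+\sqrt2)/b+b/3<2.2565$ and $4/\sqrt\pi>2.2567$. ∎

We need two moments of the marginal profile:

$$\int_0^1q_a(q_a-au)_+\,du\le0.08,\qquad\int_0^1q_a^2\,du\le0.32.\tag{S7}$$

Where $q_a>au$, Eq. (S5) gives $y_a>2au=2a\psi_a(y_a)\ge2J(y_a)$. Since $J$ is concave and $J(2.4)>1.2$, this forces $y_a>2.4$ and $au>1.2$. Moreover, $1-\chi_a(x)\le2e^{-2.5x}$. The first integral is therefore at most

$$\int_{1.2}^\infty(2x-1.2)\,2e^{-2.5x}dx=1.6\,e^{-3}<0.08.$$

The second exceeds the first by at most $a\int uq_a\,du=\frac12(1-a^2/3)<0.24$.

## IV. A functional that controls irregular schedules

Fix $R>0$, and define $\Omega$ by $\Omega(0)=0$ and $\Omega'(x)=2\min(x_+,R)$. For functions on $(0,1)$, put

$$E(Q,\tilde Q)=\int_0^1\big[\Omega(Q)-\Omega(\tilde Q)\big]_+du,\qquad L(Q)=E(Q,aq_a).$$

The quantity $E$ obeys the triangle inequality. For $\tilde Q\ge0$, it is at most $\int(Q_+^2-\tilde Q^2)_+\,du$.

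In rescaled variables, one step of Eq. (6) will take the form

$$G(\eta)=\langle F(\eta+bZ)\rangle,\qquad\hat F(\xi)=\max_\eta\left[G(\eta)-\frac{(\eta-\xi)^2}{2b^2}\right],\tag{S8}$$

where $b^2$ is the rescaled length of the interval.

**Lemma 3.** *Let $F$ be even and convex, and let $F'$ on $(0,\infty)$ be a distribution function with finite mean. Let $Q$ and $\hat Q$ be the quantile functions of $F'$ and $\hat F'$. If $0<b\le R/3$ and $b^2G''(0)\le1$, then*

$$L(\hat Q)\le L(Q)+0.56\,(a^2-b^2).$$

*Proof.* Put $\chi(x)=F'(bx)$ and use the notation of Sec. III. Then $Q=bq$ and $G'(bz)=\psi(z)$, and the hypothesis reads $\psi'(0)\le1/b$. We do not assume that $\chi$ is concave. Define

$$\rho=b(y-bu),\qquad\rho_a=b(y_a-bu).$$

*Reduction to $\rho$.* Write $G$ in terms of its Legendre transform $G^*$ and maximize over $\eta$. This gives

$$\hat F(\xi)=\max_{|u|\le1}\left[u\xi-G^*(u)+b^2u^2/2\right].$$

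Thus $\hat Q$ is the derivative of the convex envelope of $G^*-b^2u^2/2$, an even function whose own derivative is $\rho$.

Where the envelope touches this function, $\hat Q=\rho$. On each remaining interval $(u_1,u_2)$, $\hat Q$ is a constant $c$. If $c=0$, the interval contributes nothing to $L(\hat Q)$. If $c>0$, then $\int_{u_1}^u(\rho-c)\ge0$ throughout the interval. Only the initial segment on which $aq_a<c$ contributes to $L(\hat Q)$. On that segment the mean of $\Omega(\rho)$ is at least $\Omega(c)$, by Jensen's inequality. Hence

$$L(\hat Q)\le E(\rho,aq_a)\le E(\rho,\rho_a)+E(\rho_a,aq_a).\tag{S9}$$

Put $\omega(z)=2\min(z_+,R/b)$ and $\nu=(\chi_a-\chi)_+$. Fubini's theorem gives

$$E(\rho,\rho_a)=b^2\int_0^\infty dz\int_{\psi(z)<u<\psi_a(z)}\omega(z-bu)\,du,\qquad E(Q,bq_a)=b^2\int_0^\infty\omega\nu\,dx.\tag{S10}$$

We have $(\psi_a-\psi)_+\le K\nu$. We also have $K\omega\le\omega$, since $K$ fixes the identity function and $K1\le1$.

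*Short intervals, $b<a$.* Using $\omega(z-bu)\le\omega(z)$ in Eq. (S10), and then Eq. (S7), we find

$$E(\rho,\rho_a)\le E(Q,bq_a)\le L(Q)+0.32\,(a^2-b^2).$$

Next, $\rho_a=b[q_a+(a-b)u]$. By Eq. (S6),

$$E(\rho_a,aq_a)\le\int_0^1(\rho_a^2-b^2q_a^2)\,du=b^2(a-b)\left(\frac1a-\frac b3\right)\le\frac{3}{8a^2}(a^2-b^2).$$

The last step uses $b/(a+b)\le1/2$ and $b(1/a-b/3)\le3/(4a^2)$. Since $3/(8a^2)<0.24$, Eq. (S9) gives the claim.

*Long intervals, $b\ge a$.* In Eq. (S10) we have $au<a\psi_a(z)\le z$. For $z\le3$, it follows that $\omega(z-bu)\le\omega(z)-2au$. Integrating over $u$ and using Eq. (S5) gives

$$b^{-2}E(\rho,\rho_a)\le\int_0^\infty(\psi_a-\psi)_+\Big\{\omega-a\big[\psi_a'(0)+\psi'(0)\big]J\,\mathbf 1_{z\le3}\Big\}dz.$$

The expression in braces is nonnegative, because $a[\psi_a'(0)+\psi'(0)]\le2$ and $J(z)\le z$. We may therefore replace $(\psi_a-\psi)_+$ by $K\nu$. From $\sinh(xz)\ge xz$ and Eq. (S5),

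$$K\nu(z)\ge\big[\psi_a'(0)-\psi'(0)\big]\,ze^{-z^2/2}.$$

Furthermore,

$$\int_0^3J(z)\,ze^{-z^2/2}dz\ge\frac{\sqrt\pi}2-\sqrt{\frac\pi2}\,e^{-9/2}>0.87.$$

With $\psi_a'(0)=1/a$ and $\psi'(0)\le1/b$, these bounds combine to

$$E(\rho,\rho_a)\le E(Q,bq_a)-0.87\,ab^2\left(\frac1{a^2}-\frac1{b^2}\right)\le L(Q)-0.65\,(b^2-a^2).$$

Finally, $\rho_a-aq_a=(b-a)(q_a-bu)$ and $\rho_a\le bq_a$. By Eq. (S7),

$$E(\rho_a,aq_a)\le(b^2-a^2)\int_0^1q_a(q_a-au)_+\,du\le0.08\,(b^2-a^2).$$

Equation (S9) now gives $L(\hat Q)\le L(Q)-0.57\,(b^2-a^2)$, which implies the claim. ∎

## V. Derivation of the number of snapshots

### A. Rescaling

Fix a speed $c>0$ and put $\ell=2D/c$. Consider a sequence $\varepsilon\to0$, with a schedule and an index $k$ for each $\varepsilon$, such that

$$r_k\to r_*,\qquad\frac{\gamma c^2\delta_{k+j}}{2\varepsilon}\to b_j^2<\infty$$

for $j=0,1,\dots$ in a finite or infinite range. Define

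$$F_j^\varepsilon(\xi)=\frac{h_{k+j}(0)-h_{k+j}(\ell\xi)}{4\varepsilon}.$$

Since $\ell$ is proportional to $\varepsilon$, Lemma 1(a) gives $|(F_j^\varepsilon)'|\le C(1+|\ell\xi|)^p$. It also gives $(F_j^\varepsilon)''\ge-C\varepsilon$ on bounded sets. Along a subsequence, the $F_j^\varepsilon$ therefore converge locally uniformly to even, convex, Lipschitz functions $F_j$.

For bounded $x$, the minimizers in Eq. (6) are bounded, and they satisfy $|y-x|=\delta_k|g_k'(y)|/2\gamma\le C\delta_k$. In addition, $\sigma_{k+j}^2/(2D\delta_{k+j})\to1$. So Eq. (6) passes to the limit:

- If $b_j=0$, then $F_j=F_{j+1}$.
- If $b_j>0$, then $F_j=\hat F_{j+1}+\text{const}$, with $b=b_j$ in Eq. (S8). The rescaled $g_{k+j}$ converge locally to $G$ together with two derivatives, as one sees by differentiating the Gaussian kernel.

### B. Lower bound

For each $\varepsilon$, take any schedule that preserves the symmetry. Let $I\subset(0,t_f)$ be a compact interval of regular times.

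First, $\delta_k\le C\varepsilon$ whenever $r_k$ lies in a small neighborhood of $I$. Indeed, Eq. (S4) and Lemma 1(b) give $\int_{r_{k+1}}^{r_k}\Pi\,dr=o(1)$, so $\delta_k\to0$ uniformly. Lemma 1(c) then applies at $r_{k+1}$ and improves the bound on this integral to $O(\varepsilon)$.

We claim that there is a constant $C_I$ such that, for every fixed $M$,

$$\limsup_{\varepsilon\to0}\;\max_{k:\,r_k\in I}\;\frac1{2\varepsilon}\int_{r_{k+M}}^{r_k}\Pi\,dr\le Ma^2+C_I.\tag{S11}$$

Choose a subsequence that attains the upper limit and along which $r_k$ and the ratios $\delta_{k+j}/\varepsilon$ converge. Rescale with $c=v(r_*)$. The left side becomes $\sum_{j<M}b_j^2$. All $b_j$ are at most $R/3$, for some $R$ that depends on $I$ but not on $M$.

Near a regular time,

$$\mathscr W_r(0)-\mathscr W_r(x)=2\gamma v(r)|x|+O(x^2).$$

Lemma 1(b,c) therefore gives $\big|F_j(\xi)-|\xi|\big|\le C$ for all $\xi$, with $C$ independent of $M$. Thus $F_j'$ is a distribution function on $(0,\infty)$ with mean at most $C$. Its quantile function satisfies $0\le L(Q_j)\le2RC$.

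The stability condition $g_{k+j}''(0)\ge-2\gamma/\delta_{k+j}$ becomes $b_j^2G''(0)\le1$. Lemma 3 applies at each step with $b_j>0$, and its conclusion is trivial if $b_j=0$. Summing gives

$$0\le L(Q_0)\le2RC+0.56\sum_{j<M}(a^2-b_j^2),$$

which proves Eq. (S11).

Let $n_I$ count the snapshots with $r_k\in I$, and group them into consecutive blocks of $M$. Apart from end pieces of length $O(M\varepsilon)$, these blocks cover $I$. Letting $\varepsilon\to0$ and then $M\to\infty$ gives

$$\liminf_{\varepsilon\to0}\varepsilon n_I\ge\frac1{2a^2}\int_I\Pi\,dr.$$

By Sec. II, finitely many disjoint intervals of this kind carry an arbitrarily large fraction of the integral (3). Hence $\liminf\varepsilon N\ge\Delta/w_*$.

### C. A matching schedule

Fix $0<b<a$. Since $\Pi$ is bounded and upper semicontinuous, there is a continuous function $\Pi_+>\Pi$ whose integral is arbitrarily close to $\Delta$. Take

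$$n=\left\lceil\frac1{2b^2\varepsilon}\int_0^{t_f}\Pi_+\,dr\right\rceil,$$

and place the snapshots so that all intervals carry equal shares of this integral. We show that this schedule preserves the symmetry for small $\varepsilon$.

Suppose not. Then along a sequence $\varepsilon\to0$, some stage $k$ has a nonzero minimizer at $x=0$, and we may assume $r_k\to r_*$. Rescale with $\gamma c^2=\Pi_+(r_*)$, so that every $b_j$ equals $b$.

By Lemma 1, the $h_{k+j}$ are locally uniformly semiconcave and converge to $\mathscr W_{r_*}$. The limit points of their slopes at points tending to zero therefore lie between the one-sided slopes $\pm2\gamma v(r_*)$ of $\mathscr W_{r_*}$. Consequently, $\chi^{(j)}(x)=F_j'(bx)$ satisfies

$$0\le\chi^{(j)}(x)\le v(r_*)/c<1\qquad(x>0).$$

We claim that $\chi^{(1)}\le\chi_b$. This is clear if $v(r_*)=0$. Otherwise $r_*>0$, so $F_j$ exists for all $j\ge0$.

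Suppose that $\chi^{(j+1)}\le\tilde\chi$ for some concave distribution function $\tilde\chi$. Take $x>0$ such that $F_j$ is differentiable at $bx$, and put $u=\chi^{(j)}(x)$. Stationarity in Eq. (S8) gives

$$u=(K\chi^{(j+1)})(x+bu)\le\tilde\psi(x+bu).$$

Hence $\tilde y(u)-bu\le x$, which means $\chi^{(j)}\le\mathcal T_b\tilde\chi$. Starting from $\tilde\chi=1$ at arbitrarily large $j$ and using Lemma 2 proves the claim.

By concavity of $\psi_b$, we now have

$$b\,(K\chi^{(1)})(z)\le b\psi_b(z)\le m(b)\,z,\qquad m(b)<1.$$

On the other hand, the assumed nonzero minimizers are bounded after rescaling. Their stationarity condition passes to the limit and gives $b\,(K\chi^{(1)})(z)/z=1$ for some $z\ge0$, where the ratio is read as a derivative at $z=0$. This is a contradiction.

Letting $b\to a$ and $\int\Pi_+\to\Delta$ gives $\limsup\varepsilon N\le\Delta/w_*$. This completes the proof of Theorem 2. ∎

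The same arguments cover the fixed frame interval in the main text. Let $\delta/\varepsilon\to\theta>0$ for the double well with $t_f>3t_c/2$. If $\theta\max\Pi<w_*$, part C with constant $\Pi_+$ shows that the symmetry is preserved for small $\varepsilon$. If $\theta\max\Pi>w_*$, Eq. (S11) fails for large $M$ near $r=3t_c/2$, so the symmetry is broken at some stage.
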